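# Certifying a Specification in an Unknown MDP Can Take Exponentially More Samples Than Estimating Its Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Akshay, Bansal and Mahla showed that a certificate of almost-sure reachability can be learned from samples, given a lower bound $p_{\min}$ on nonzero transition probabilities. They asked whether the approach extends to reach-avoid and LTL specifications. We study how far it extends for finite MDPs with a fixed policy, known $p_{\min}$, and sampling access at every state. Our certificates are real-valued supermartingales that bound the probability of violation.

Our first result is a limit. For safety specifications given by $k$-state co-deterministic automata, polynomially many samples estimate the violation probability, but learning a certificate can take $2^{\Omega(k)}$. This happens on a system with $O(k)$ states and one unknown coin. The specification holds with probability above $0.99$ whatever the coin, and the certificate need only prove probability $0.01$. For alternating automata, the gap is between one exponential and two.

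Our second result is that LTL escapes this gap. Although its deterministic automata are doubly exponential, the cost of a nearly tight certificate grows as $2^{\Theta(k)}$ in the formula length $k$, up to polynomial factors in the other parameters. The same is true of estimation.

## 1 Introduction

When the transition probabilities of a Markov decision process (MDP) are unknown, a policy can be assessed in two ways. We can *estimate* the probability that it violates its specification. We can also learn a *certificate*, a supermartingale whose one-step inequalities prove a bound on that probability.

Akshay, Bansal and Mahla (2026) initiated the study of the second task for almost-sure reachability. Under a known $p_{\min}$, they learn a model, compute a ranking supermartingale (RSM) on it, and transfer the RSM to the true MDP. They leave reach-avoid and LTL specifications for future work.

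The natural extension takes the product of the MDP with a deterministic automaton. The sample bound then pays for determinization, which is doubly exponential for LTL. Model checking of *known* Markov chains avoids this cost (Courcoubetis and Yannakakis 1995). We ask whether certificate learning can avoid it too.

In general it cannot. A learned certificate must be valid for two kernels that the samples do not distinguish. Its inequalities are local, so it stays valid when an adversary switches between those kernels during a run. We construct a specification whose probability is unaffected by any fixed change to a coin, but is almost completely controlled by exponentially small adaptive changes. We then prove that LTL admits no such exponential gap.

**Our Results.** Throughout, the MDP has $n$ states, the policy is fixed, $p_{\min}$ is known, and every state can be sampled. The table gives the dependence on the specification size $k$, for relative accuracy $\varepsilon$ and confidence $1-\delta$. It refers to sample bounds that are polynomial in $n$, $1/p_{\min}$, $1/\varepsilon$ and $\log(1/\delta)$.

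| Specification | Estimating the probability | Learning a certificate |
|---|---|---|
| Deterministic automaton | $O(k^2)$ | $O(k^2)$ |
| Co-deterministic finite automaton | $O(k^2)$ | $2^{\Theta(k)}$ |
| LTL formula | $2^{\Theta(k)}$ | $2^{\Theta(k)}$ |
| Alternating finite automaton | $2^{O(k)}$ | $2^{2^{\Theta(k)}}$ |

The first row covers reach-avoid and follows from known perturbation bounds. The contributions are the following.

1. **An exponential separation.** For co-deterministic and alternating automata, certificate learning pays for determinization and estimation does not. The lower bound holds with $p_{\min}=1/4$, a known transition graph, and certificates with unlimited memory (Section 3).
2. **Robustness of LTL.** Adaptive relative perturbations of size $\gamma\le 10^{-3}n^{-2}12^{-k}$ change the probability of an LTL formula by a relative amount at most $12\gamma n6^k$ (Section 4.3).
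3. **The cost of LTL certificates.** This yields a singly exponential sample bound, optimal up to the constant in the exponent (Section 4.4).

All bounds concern samples, not running time.

**Related Work.** Our certificates abstract barrier functions (Prajna, Jadbabaie and Pappas 2007) and their $\omega$-regular extensions (Abate, Giacobbe and Roy 2025). Mallik and Žikelić (2026) allow a certificate to take the unknown parameters as arguments. Our lower bound does not apply to such parametric certificates.

The closest perturbation bounds are those of Solan (2003) and Chatterjee (2012), based on the forest formula of Freidlin and Wentzell. They scale with the number of states, so on a deterministic product they give a doubly exponential bound for LTL. Recent algorithms for interval MDPs also determinize (Bahmani et al. 2026). Cheng and Weare (2024) show that rare-event quantities can be estimated with polynomial relative asymptotic variance. We know of no earlier singly exponential bound for LTL under adaptive perturbations.

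The contrast between fixed and adaptive bias goes back to von Neumann (1951) and Santha and Vazirani (1986). Recursive amplification of a bias appears in Valiant (1984) and, for narrow branching programs, in Brody and Verbin (2010). Our amplifier is a three-site Moran process, arranged so that only an adaptive bias is amplified. The LTL proof uses the chain of subformula values of Courcoubetis and Yannakakis, and the classical view of LTL as a cascade of set/reset bits (Cohen, Perrin and Pin 1993).

## 2 Preliminaries

A finite MDP with a fixed memoryless policy induces a Markov chain $P$ on a set $S$ of $n$ labelled states, started at $s_0$. The labels are known. A *sample* is a draw from $P(\cdot\mid s)$ at a state $s$ of the learner's choice. Every nonzero entry of $P$ is at least $p_{\min}$. For $\varepsilon,\delta\in(0,1)$, write
$$\Lambda=\frac{\log(2n/\delta)}{p_{\min}\,\varepsilon^2}.$$

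A *history* is a finite path of positive probability. For a process $Q$ on $S$, let $Q(h)$ be the probability that the run begins with $h$, and $Q(\cdot\mid h)$ the law of the next state. Let $Q_h$ be the conditional law of the run from the last state of $h$ onward.

A specification determines an $\omega$-regular set $\mathrm{Bad}$ of violating runs. It may be given by a deterministic Rabin automaton, or by an LTL formula over $\mathsf X$ and $\mathsf U$. It may also be given by an automaton on finite words. In that case the chain has a designated absorbing state $\dagger$, and a run is bad if it reaches $\dagger$ after an accepted label word. This is a safety specification. A finite automaton is *co-deterministic* if it is deterministic when read from right to left. In particular, it is unambiguous.

We use the following standard fact.

**Fact 1.** *Let $E$ be $\omega$-regular, and form the product of the graph of $P$ with a deterministic automaton for $E$. Consider any process that uses only edges of $P$ and gives each available edge conditional probability at least some fixed positive constant. Almost surely it enters a bottom strongly connected component of the product, and that component determines whether $E$ holds.*

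**Definition 1 (Certificate).** A function $V:S^+\to[0,\infty)$ is a *certificate* for $P$ if, for every history $h$ with last state $s$,

- (i) $V(h)\ge\sum_{s'}P(s'\mid s)V(hs')$ whenever $V(h)<1$, and
- (ii) $V(h)\ge1$ whenever $P[\mathrm{Bad}\mid h]=1$.

It is *$\varepsilon$-tight* if $V(s_0)\le(1+\varepsilon)P[\mathrm{Bad}]$.

By Fact 1, condition (ii) depends only on the graph of $P$, and almost every bad run has a prefix to which it applies. The maximal inequality for nonnegative supermartingales therefore gives $P[\mathrm{Bad}]\le V(s_0)$. The certificate $V(h)=P[\mathrm{Bad}\mid h]$ attains equality.

**Definition 2 (Perturbation).** For $0\le\gamma\le1/2$, a process $Q$ is a *$\gamma$-perturbation* of $P$ if
$$|Q(s'\mid h)-P(s'\mid s)|\le\gamma P(s'\mid s)$$
for every $s'$ and every history $h$ with last state $s$.

If $Q$ is a $\gamma$-perturbation, so is each $Q_h$. Its transition probabilities are within a factor $1/(1-\gamma)$ of those of $P$.

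**Lemma 1 (after Solan 2003; Chatterjee 2012).** *Let $R$ be a Markov chain with at most $N$ states. Let $Q$ be a process with the same start whose conditional transition probabilities are within a factor $\kappa$ of those of $R$. Then the probabilities of reaching a given set under $Q$ and $R$ are within a factor $\kappa^{2N}$. So are the probabilities of never reaching it.*

*Proof.* The admissible distributions at each state form a polytope. Optimizing over $Q$ is thus a reachability problem in a finite MDP, and both extremes are attained by Markov chains with the graph of $R$. By the Freidlin–Wentzell formula (Chatterjee 2012, Theorem 3), each absorption probability of such a chain is a ratio of two fixed polynomials in its entries. These have nonnegative coefficients and degree at most $N$, so each changes by a factor at most $\kappa^N$. ∎

The next two lemmas relate certificate learning to adaptive perturbations.

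**Lemma 2.** *Let $0<\gamma\le1/2$. Suppose that $Q[\mathrm{Bad}]$ is within a factor $\rho$ of $R[\mathrm{Bad}]$ for every chain $R$ on $S$ and every $\gamma$-perturbation $Q$ of $R$. Then $O\big(n\log(2n/\delta)/(p_{\min}\gamma^2)\big)$ samples yield, with probability at least $1-\delta$, a certificate with $V(s_0)\le\rho^2P[\mathrm{Bad}]$. If the hypothesis holds only for Markov chains $Q$ on $S$, the same samples estimate $P[\mathrm{Bad}]$ within a factor $\rho$.*

*Proof.* Sample all states equally often. By the Chernoff bound, with probability at least $1-\delta$ the empirical chain satisfies $|\hat P-P|\le\gamma P/2$ entrywise. Then $P$ is a $\gamma$-perturbation of $\hat P$, so $\hat P[\mathrm{Bad}]$ is the required estimate.

For the certificate, let $V(h)=\sup_QQ[\mathrm{Bad}\mid h]$ over the $\gamma$-perturbations of $\hat P$. One may use $P$ at $h$ and then continue nearly optimally, which gives (i). Taking $Q=P$ gives (ii). Finally, $V(s_0)\le\rho\hat P[\mathrm{Bad}]\le\rho^2P[\mathrm{Bad}]$. ∎

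This $V$ depends only on the state of the deterministic product. Proof rules that also require an RSM for reaching the bottom components need no further samples, since $\hat P$ has the correct graph. If $\mathrm{Dist}$ is the distance to those components, $(p_{\min}/2)^{\mathrm{Dist}}$ at least doubles in expectation outside them. Hence $1-(p_{\min}/2)^{\mathrm{Dist}}$ is such an RSM.

**Lemma 3.** *Let $P^+$ and $P^-$ agree except at states that toss a coin. Let its bias be $\theta^+$ in $P^+$ and $\theta^-$ in $P^-$, both in $[1/4,3/4]$.*

*(a) If an algorithm uses at most $1/(25(\theta^+-\theta^-)^2)$ samples and is correct with probability at least $2/3$ on each chain, then some output is correct for both.*

*(b) If $V$ is a certificate for both chains, then $V(s_0)\ge Q[\mathrm{Bad}]$ for every process $Q$ that chooses between $\theta^+$ and $\theta^-$ at each toss as a function of the history.*

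*Proof.* (a) Each sample contributes at most $\frac{16}{3}(\theta^+-\theta^-)^2$ to the relative entropy of the transcripts. By Pinsker's inequality, their total variation distance is at most $\sqrt{8/75}<1/3$. The two sets of correct outputs therefore intersect.

(b) Stopped when it first reaches $[1,\infty)$, the function $V$ is a nonnegative supermartingale under $Q$. By Fact 1, it reaches that interval on almost every bad run. Apply the maximal inequality. ∎

## 3 Learning Certificates for Automata

**Theorem 1.** *For every sufficiently large $d$, there are a co-deterministic automaton with $k=2d+2$ states and chains $P_\theta$, $\theta\in[1/4,3/4]$, with the following properties.*

1. *The chains have $O(k)$ states and $p_{\min}=1/4$. They differ only in the bias $\theta$ of one coin.*
2. *$P_\theta[\mathrm{Bad}]=3^{-5}<0.01$ for every $\theta$.*
3. *Suppose an algorithm, for every $\theta$, outputs with probability at least $2/3$ a certificate with $V(s_0)\le0.99$. Then it uses $\Omega(1.3^k)$ samples in the worst case.*

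### 3.1 The Construction

**Blocks.** A level-$0$ block is the letter $\mathtt H$, of *value* $1$, or the letter $\mathtt T$, of value $0$. For $i\ge1$, a level-$i$ block is a word
$$[\;r_0\,B_1\,r_1\cdots B_m\,r_m\;]\qquad(m\ge0),$$
with *rotations* $r_j\in\mathbb Z_3$ and *children* $B_j$ of level $i-1$.

To find its value, put a pebble at $0\in\mathbb Z_3$ and read the block from right to left. A rotation $r$ adds $r$ to the position. A child of value $1$ moves the pebble to $1$ if it is at $0$. Nothing else moves it. The block has value $1$ if the pebble ends at $0$, and value $0$ otherwise.

**The chain.** The chain $P_\theta$ writes five independent level-$d$ blocks from left to right, each preceded by $\#$, and then enters $\dagger$. A level-$0$ block is $\mathtt H$ with probability $\theta$. Rotations are uniform. After each rotation, the current block closes with probability $\sigma=3^{-11}$, and otherwise a new child begins.

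Closing is implemented as eleven consecutive successes of probability $1/3$. These trials and the coin tosses take place at states with a blank label. The chain remembers only the index of the top block, the current level, and a constant amount of local information. This proves property 1.

**The automaton.** A run is bad if all five blocks have value $1$. A child matters only when its parent's pebble is at $0$. The automaton can therefore evaluate such a child without remembering the parent's position, and skip all other children with a bracket counter.

Its states are $0$, the pairs $(z,j)$ with $z\in\{1,2\}$ and $0\le j<d$, and a rejecting sink. We write $z$ for $(z,0)$. The automaton reads from right to left, starts at $0$, and accepts at $0$. Counter overflow leads to the sink.

| Letter | From $0$ | From $z\in\{1,2\}$ | From $(z,j)$, $j\ge1$ |
|---|---|---|---|
| rotation $r$ | $r$ | $z+r \bmod 3$ | $(z,j)$ |
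| $\mathtt H$ | $1$ | $z$ | $(z,j)$ |
| $\mathtt T$ or blank | $0$ | $z$ | $(z,j)$ |
| $]$ | $0$ | $(z,1)$ | $(z,j+1)$ |
| $[$ | $1$ | $0$ | $(z,j-1)$ |
| $\#$ | sink | $0$ if $z=1$, else sink | sink |

A block of level less than $d$, read from $z\ne0$, leads back to $z$. By induction on the level, a block of level at most $d$, read from $0$, leads to the state equal to its value. Hence the automaton accepts a generated word exactly when all five values are $1$.

In a block of positive level, $r_0$ is applied last, and it is uniform and independent of the rest. The value is thus $1$ with probability exactly $1/3$, for every $\theta$. This proves property 2.

### 3.2 Amplifying an Adaptive Bias

Fix $0<\Delta_0\le1/6$ and let $\theta^\pm=1/3\pm\Delta_0/2$. A *strategy* chooses between these biases at each toss, knowing only the history.

**Lemma 4.** *For each $i$, there are two strategies under which a level-$i$ block has value $1$ with probabilities $p_i>q_i$, where $p_0=\theta^+$ and $q_0=\theta^-$. The gaps $\Delta_i=p_i-q_i$ satisfy*
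$$\Delta_{i+1}\ge\frac{4\Delta_i}{3.001+\Delta_i^2}.$$

*Proof.* We also maintain $p_i+q_i\in[2/3,1]$, which holds for $i=0$. Write $p,q,\Delta$ for $p_i,q_i,\Delta_i$, and let $x=p+q$.

While a level-$(i+1)$ block is being written, let $A\subseteq\mathbb Z_3$ be the set of positions from which the part already written takes the pebble to $0$. Initially $A=\{0\}$. A strategy knows $A$. Each rotation replaces $A$ by a uniformly random set of the same size. If the block then closes, its value is $1$ exactly when $0\in A$.

Otherwise a child follows. A child of value $0$ leaves $A$ unchanged. A child of value $1$ has the following effect.

- If $0\notin A$ and $1\in A$, it adds $0$ to $A$.
- If $0\in A$ and $1\notin A$, it removes $0$ from $A$.
- In all other cases, it leaves $A$ unchanged.

For $|A|\in\{1,2\}$, each of the first two situations has probability $1/3$. Generate the child with the $p$-strategy in the first situation, and with the $q$-strategy otherwise.

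Let $u_j$ be the probability of value $1$, given $|A|=j$ just before a rotation. Then $u_0=0$ and $u_3=1$. With $\tau=3\sigma/(1-\sigma)$, conditioning on one round gives
$$\tau(u_j-j/3)=p(u_{j+1}-u_j)+q(u_{j-1}-u_j)\qquad(j=1,2).$$
Set $p_{i+1}=u_1$, and define $q_{i+1}$ by exchanging the two child strategies. With $T=x+\tau$, solving the equations gives
$$p_{i+1}=\frac13+\frac{\Delta(T+p)}{3(T^2-pq)},\qquad q_{i+1}=\frac13-\frac{\Delta(T+q)}{3(T^2-pq)}.$$
Their sum is $\frac23+\frac{\Delta^2}{3(T^2-pq)}$. It lies in $[2/3,1]$ because
$$T^2-pq\ge x^2-pq=\frac{3x^2+\Delta^2}{4}\ge\Delta^2.$$
For their difference, use $T\ge x\ge\tau$ to obtain
$$\frac{\Delta}{\Delta_{i+1}}=\frac{3(T^2-pq)}{2T+x}\le\frac{T^2-pq}{x}\le\frac{3x+\Delta^2/x}{4}+3\tau\le\frac{3+\Delta^2}{4}+3\tau.$$
The last step is equivalent to $(1-x)(3-\Delta^2/x)\ge0$. Since $12\tau<0.001$, the lemma follows. ∎

*Proof of Theorem 1.* Only property 3 remains. The bound in Lemma 4 is increasing on $[0,1]$. It is at least $1.3\Delta_i$ for $\Delta_i\le1/4$, and at least $1.0002\Delta_i$ for $\Delta_i\le0.999$. Hence
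$$\Delta_{i+1}\ge\min(1.3\Delta_i,\,1/4),\qquad \Delta_{i+1}\ge\min(1.0002\Delta_i,\,0.999).$$
Fix an integer $\ell$ with $1.0002^\ell\ge4$. For $d\ge\ell+2$, take $\Delta_0=\frac14\,1.3^{-(d-\ell)}\le1/6$. Then $\Delta_{d-\ell}\ge1/4$, and so $p_d\ge\Delta_d\ge0.999$.

Using this strategy in all five blocks gives $Q[\mathrm{Bad}]\ge0.999^5>0.99$. By Lemma 3(b), no function with $V(s_0)\le0.99$ is a certificate for both $P_{\theta^+}$ and $P_{\theta^-}$. By Lemma 3(a), the algorithm needs more than $1/(25\Delta_0^2)=\Omega(1.3^k)$ samples. ∎

**Corollary 1.** *For $k$-state alternating finite automata, the task in Theorem 1 requires $2^{2^{\Omega(k)}}$ samples, on chains with $2^{O(k)}$ states and $p_{\min}=1/4$.*

*Proof.* Take $d=2^{j-1}-1$, and encode the $2^j$ states of our automaton by $j$ bits. For each $t\le j$ and $b\in\{0,1\}$, introduce an alternating state asserting that bit $t$ of the state reached on the remaining suffix is $b$. After one letter, each assertion becomes a positive Boolean combination of such assertions. Adding an initial state gives an equivalent alternating automaton with $2j+1$ states. ∎

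### 3.3 Upper Bounds and the Cost of Estimation

**Theorem 2.** *For automata with $k$ states, the following numbers of samples suffice with probability at least $1-\delta$.*

*(a) For an $\varepsilon$-tight certificate: $O(n^3k^2\Lambda)$ if the automaton is deterministic, $O(n^34^k\Lambda)$ if it is co-deterministic, and $O(n^34^{2^k}\Lambda)$ if it is alternating.*

*(b) For estimating $P[\mathrm{Bad}]$ within a factor $1+\varepsilon$: $O(n^5k^2\Lambda)$ if the automaton is co-deterministic, and $O(n^54^k\Lambda)$ if it is alternating.*

*Proof.* An alternating finite automaton has an equivalent co-deterministic one with $2^k$ states (Chandra, Kozen and Stockmeyer 1981). The subset construction determinizes a co-deterministic automaton. It therefore suffices to prove the first bound in each part.

(a) Fact 1 and Lemma 1, applied to the product, give $\rho=(1-\gamma)^{-2nk}$. Apply Lemma 2 with $\gamma$ a small multiple of $\varepsilon/(nk)$.

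(b) Let a chain $R$ be replaced by a Markov chain whose entries are within a factor $\kappa$. We may assume that $\dagger\ne s_0$ is reachable, and consider only states on paths from $s_0$ to $\dagger$.

Let $g(\dagger)$ be the probability of reaching $\dagger$. For $s\ne\dagger$, let $g(s)$ be the expected number of visits to $s$. This is the probability of reaching $s$, divided by the probability of never returning to it. By Lemma 1, each value of $g$ changes by a factor $\kappa^{O(n)}$.

Define a reversed chain started at $\dagger$. It moves from $s'$ to $s\ne\dagger$ with probability $g(s)R(s'\mid s)/g(s')$, and it stops at $s_0$ with probability $1/g(s_0)$. Its rows sum to one, and its entries change by a factor $\kappa^{O(n)}$. By telescoping, it generates the reversal of a terminating path $h$ with probability $R(h)/g(\dagger)$.

The automaton reads this reversed path deterministically. So $R[\mathrm{Bad}]/g(\dagger)$ is a reachability probability in a chain with $O(nk)$ states. By Lemma 1, $R[\mathrm{Bad}]$ changes by a factor $\kappa^{O(n^2k)}$. Apply Lemma 2 with $\gamma$ a small multiple of $\varepsilon/(n^2k)$. ∎

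## 4 Learning Certificates for LTL

An LTL formula is also evaluated from right to left with exponentially many states, so one might expect Corollary 1 to hold for LTL. The next theorem rules this out.

**Theorem 3.** *Let $P$ be a chain with $n$ states, and let $\varphi$ be an LTL formula with $k$ distinct temporal subformulas. If $\gamma\le\gamma_0:=10^{-3}n^{-2}12^{-k}$, then every $\gamma$-perturbation $Q$ of $P$ with the same initial state satisfies*
$$|Q[\varphi]-P[\varphi]|\le12\,\gamma\,n\,6^k\,P[\varphi].$$

We bound the total effect of resampling one excursion of the run. The main step shows that each temporal operator increases a local form of this effect by only a constant factor. We work under a provisional robustness assumption, which a continuity argument removes at the end.

### 4.1 Types and Resets

List the temporal subformulas as $\psi_1,\dots,\psi_k$, with inner ones first. The *level-$i$ type* of a run consists of its first state and the truth values of $\psi_1,\dots,\psi_i$. Each level has at most $N=n2^k$ types. Let $Y_c$ be the set of runs of type $c$, and let $\mu(c)$ be its probability under $P$ started at the first state of $c$.

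The level-$i$ type of a run $sy$ is determined by the state $s$ and the level-$i$ type of $y$. For $i<k$, these data also determine which of two things happens to $\psi_{i+1}$:

- its value is *copied* from $y$ to $sy$; or
- it is *reset* to a value determined by these data.

Indeed, $\mathsf X\alpha$ is always reset. The formula $\alpha\,\mathsf U\,\beta$ is copied when $sy\models\alpha\wedge\neg\beta$, and is otherwise reset to the value of $\beta$.

For a finite word $w$, let $w\cdot c$ be the common type of the runs in $wY_c$. If $w$ is infinite, set $wy=w$ and let $w\cdot c$ be its type. For finite $w$, we use two consequences of the dichotomy. If no position of $w$ is a reset in $wy$, then $\psi_{i+1}$ has the same value on $wy$ and $y$. If some position is a reset, its value on $wy$ depends only on $w$ and the level-$i$ type of $y$.

Let $K=K(\gamma)\ge1$ be the least number such that
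$$K^{-1}\mu(c)\le Q[Y_c]\le K\mu(c)$$
for all level-$k$ types $c$ and all $\gamma$-perturbations $Q$ started at the first state of $c$. Summing gives the same inequalities at lower levels. Our provisional assumption is
$$\max\Big(K,\frac1{1-\gamma}\Big)\le\exp(\eta),\qquad\text{where }\eta=\frac1{30N}.\tag{A}$$

### 4.2 Resampling One Excursion

Fix a state $s$. An *excursion* is the part of a run from $s$ that precedes its first return to $s$. It is infinite if there is no return. At level $i$, the *signature* of a run from $s$ records its type and whether it returns. If it does, the signature also records the type of the suffix at the first return and, for $i<k$, whether the excursion contains a reset of $\psi_{i+1}$.

**Lemma 5.** *Assume (A). Let $P_s$ be the chain started at $s$, and let $Q$ be a $\gamma$-perturbation started at $s$. Every event $E$ determined by the level-$i$ signature satisfies $P_s[E]\le2Q[E]$.*

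*Proof.* Let $c_t$ be the level-$i$ type of the suffix at time $t$. Conditioning on $c_0,\dots,c_t$ is the same as conditioning on the history $h=x_0\cdots x_t$ and on $c_t$. If $c'$ has first state $s'$ and $x_t\cdot c'=c_t$, the conditional probability of $c_{t+1}=c'$ is
$$Q(s'\mid h)\,\frac{Q_{hs'}[Y_{c'}]}{Q_h[Y_{c_t}]}.$$
For other $c'$, it is zero. Under $P_s$, the types thus form a Markov chain with at most $N$ states. Under $Q$, their transition probabilities differ from that chain by a factor at most $\exp(3\eta)$.

Add a flag for resets and a separate start state, and stop at the first return to $s$. This gives at most $2N+1$ states. Given $c_0$, each signature is an event of reaching, or never reaching, a set of these states. The law of $c_0$ changes by a factor at most $K$. By Lemma 1, the total factor is at most
$$\exp\big(\eta+6\eta(2N+1)\big)\le\exp(19/30)<2.\qquad∎$$

For a $\gamma$-perturbation $Q$, define a measure $W_Q$ on triples $(v,e,e')$. The finite, possibly empty, word $v$ has weight $Q(vs)$. The words $e,e'$ are independent excursions drawn from $P_s$. Thus $W_Q$ sums over all visits to $s$, and its total mass may be infinite. Put
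$$G_i=\sup_{c,Q}\;W_Q\big[\,ve\cdot c=c\ne ve'\cdot c\,\big].$$
Here $Q$ starts at $s$, and $c$ ranges over level-$i$ types with first state $s$ and $\mu(c)>0$.

For such a type $c$, we use two rules for cutting a run.

- The *plain rule* cuts just before the first position whose suffix has type $c$.
- The *delayed rule*, for $i<k$, cuts just before the first such position that comes strictly after a reset of $\psi_{i+1}$.

**Lemma 6.** *Assume (A). Fix $c$ as above, one of the two rules, a level-$i$ type $a$, and a $\gamma$-perturbation $Q$ started at the first state of $a$. Let $U$ be the set of finite words $w$ such that $w\cdot c=a$ and the runs in $wY_c$ are cut immediately after $w$. Consider the triples satisfying at least one of these conditions:*

1. *$e$ is infinite and $ve\cdot c=a$;*
2. *$ve\in U$;*
3. *$v=wv'$ with $w\in U$ and $v'e\cdot c=c\ne v'e'\cdot c$.*

*Their $W_Q$-measure is at most $(6+2G_i)\,\mu(a)/\mu(c)$.*

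*Proof.* A run is cut at most once, so the sets $wY_c$, for $w\in U$, are disjoint subsets of $Y_a$. Hence
$$\sum_{w\in U}Q[wY_c]\le K\mu(a).\tag{1}$$

*Condition 1.* For fixed $v$, this is a signature event. By Lemma 5, its probability is at most twice its probability under $Q_{vs}$. A run has at most one last visit to $s$. Summing over $v$ therefore gives measure at most $2Q[Y_a]\le2K\mu(a)$.

*Condition 2.* For fixed $v$, let $E_v$ be the union of the sets $eY_c$ over the finite excursions $e$ with $ve\in U$. This is a signature event, for three reasons. The type $e\cdot c$ determines all types and resets along $v$. No suffix starting strictly inside $e$ begins with $s$. The signature records whether $e$ contains a reset.

Lemma 5 now gives
$$\mu(c)\Pr[ve\in U]=P_s[E_v]\le2Q_{vs}[E_v].$$
Each $w\in U$ has at most one factorization as $ve$, namely at its last occurrence of $s$. Multiply by $Q(vs)$, sum over $v$, and use (1). The measure is at most $2K\mu(a)/\mu(c)$.

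*Condition 3.* For fixed $w$, the measure is at most $Q(ws)G_i$, by the definition of $G_i$ applied to $Q_{ws}$. Also $Q[wY_c]\ge Q(ws)\mu(c)/K$. By (1), the total is at most $K^2G_i\,\mu(a)/\mu(c)$.

Add the three bounds, using $\mu(c)\le1$, $4K\le6$ and $K^2\le2$. ∎

**Lemma 7.** *Under (A), $G_i\le3(3^i-1)$ for all $i\le k$.*

*Proof.* We have $G_0=0$, since $ve$ and $ve'$ have the same first state.

Let $c^+$ be a level-$(i+1)$ type with first state $s$ and $\mu(c^+)>0$, and let $c$ be its restriction to level $i$. By the symmetry of $e$ and $e'$, it suffices to bound the measure of the triples with
$$ve'\cdot c^+=c^+\ne ve\cdot c^+.\tag{2}$$
Those with $ve\cdot c\ne c$ have measure at most $G_i$, again by symmetry.

For the remaining triples, $ve\cdot c=c$, and prefixing $ve$ changes the value of $\psi_{i+1}$. We show that they satisfy a condition of Lemma 6, with $a=c$ and the delayed rule.

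If $e$ is infinite, condition 1 holds. Otherwise take $y\in Y_{c^+}$. The run $vey$ has a reset within $ve$, so it is cut after a prefix $w\in U$ of $ve$. The cut precedes a visit to $s$. Hence either $w=ve$, which is condition 2, or $v=wv'$ with $v'e\cdot c=c$.

In the latter case, suppose that $v'e'\cdot c=c$ as well. Since $w$ contains a reset when followed by type $c$, the runs $vey$ and $ve'y$ would have the same level-$(i+1)$ type. This contradicts (2), so condition 3 holds.

Lemma 6 gives $G_{i+1}\le G_i+(6+2G_i)$, and the claim follows by induction. ∎

### 4.3 Transferability

*Proof of Theorem 3.* First assume (A). Fix a level-$k$ type $a$ and a $\gamma$-perturbation $Q$ started at its first state. Let $f(h)=P[Y_a\mid h]$, with $P$ started at the same state. By Fact 1, $f$ converges $Q$-almost surely along the run to the indicator of $Y_a$. Since $f$ is a martingale under $P$, telescoping its expectation under $Q$ gives
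$$|Q[Y_a]-\mu(a)|\le\gamma\sum_s\sum_vQ(vs)\sum_{s'}P(s'\mid s)\,|f(vss')-f(vs)|.\tag{3}$$

Fix $s$ and $v$. Draw two excursions $e,e'$ and a run $y$ independently from $P_s$. Both $ey$ and $e'y$ have law $P_s$. The second state of $ey$ is a function of $e$. Given that it equals $s'$, the events $vey\in Y_a$ and $ve'y\in Y_a$ have probabilities $f(vss')$ and $f(vs)$. The innermost sum in (3) is therefore at most the probability that exactly one of these events holds. By symmetry, this probability is
$$2\sum_c\mu(c)\Pr[\,ve\cdot c=a\ne ve'\cdot c\,],$$
where $c$ ranges over level-$k$ types with first state $s$ and $\mu(c)>0$.

Every triple with $ve\cdot c=a\ne ve'\cdot c$ satisfies a condition of Lemma 6 for the plain rule. Indeed, if conditions 1 and 2 fail, the cut gives $v=wv'$ with $w\in U$ and $v'e\cdot c=c$. Then $v'e'\cdot c\ne c$, since otherwise $ve'\cdot c=w\cdot c=a$.

There are at most $N$ pairs $(s,c)$. Lemmas 6 and 7 thus give
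$$|Q[Y_a]-\mu(a)|\le2\gamma N\cdot6\cdot3^k\mu(a)=12\,\gamma\,n\,6^k\mu(a).\tag{4}$$

It remains to establish (A) for $\gamma\le\gamma_0$. The bound on $1/(1-\gamma)$ holds because $\gamma_0\le0.001/N$.

The function $K(\gamma)$ is continuous. To see this, fix $c$ and take the product with a deterministic automaton for $Y_c$. As in Lemma 1, the extremes of $Q[Y_c]$ are attained by Markov kernels on this product. Their entries have the form $P(1+\gamma\Xi)$, where $\Xi$ ranges over a compact set independent of $\gamma$. Their graph is fixed, so the absorption probability is jointly continuous in $\gamma$ and $\Xi$, and is positive exactly when $\mu(c)>0$.

We have $K(0)=1$. Whenever $\gamma\le\gamma_0$ and $K(\gamma)\le\exp(\eta)$, inequality (4) improves this to
$$K(\gamma)\le\frac1{1-0.012/N}<\exp(\eta).$$
By continuity, $K$ never reaches $\exp(\eta)$ on $[0,\gamma_0]$. So (4) holds throughout that interval. Sum it over the types that start at $s_0$ and satisfy $\varphi$. ∎

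### 4.4 The Learning Guarantee

**Theorem 4.** *For LTL formulas of length at most $k$, an $\varepsilon$-tight certificate can be learned with probability at least $1-\delta$ from $O(n^5144^k\Lambda)$ samples.*

*Conversely, for $\varepsilon=0.01$ and $\delta=1/3$, some such formulas require $2^{\Omega(k)}$ samples on chains with $O(k)$ states and $p_{\min}=1/4$. This lower bound already holds for estimating $P[\mathrm{Bad}]$ within a factor $1.01$.*

*Proof.* For the upper bound, apply Theorem 3 to the negated specification with $\gamma=\varepsilon\gamma_0$. It gives $\rho=1/(1-0.012\varepsilon)$, so $\rho^2\le1+\varepsilon$. Now apply Lemma 2.

For the lower bound, use the chains $P_\theta$ of Section 3.1. Label the first letter of each level-$i$ block by $\mathit{open}_i$, and its closing bracket by $\mathit{close}_i$. The formula
$$\mathsf L_i\alpha=\mathsf X\big(\neg\mathit{close}_i\ \mathsf U\ (\mathit{open}_{i-1}\wedge\alpha)\big)$$
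says that $\alpha$ holds at the start of a later child of the current level-$i$ block. Define $\chi_0=\mathtt H$ and
$$\chi_i=\neg\mathit{close}_i\ \mathsf U\ \big(\mathit{open}_{i-1}\wedge\neg\mathsf L_i\mathsf L_i\top\wedge\neg\chi_{i-1}\big).$$
The formula $\chi_d$ has length $O(d)$. At the start of a level-$i$ block, $\chi_i$ says that some child among the last two fails $\chi_{i-1}$. If children satisfy $\chi_{i-1}$ with probability $p$, then $\chi_i$ has probability
$$\Phi(p)=\sigma(1-\sigma)(1-p)+(1-\sigma)^2(1-p^2).$$
For the specification $\neg\mathsf X\chi_d$, the violation probability under $P_\theta$ is therefore the iterate $\Phi^d(\theta)$.

The map $\Phi$ has a fixed point $p^*\in(0.61,0.62)$. On $I=[p^*-0.05,\,p^*+0.05]$, its derivative is below $-1.1$. So $\Phi^{-1}$ maps $I$ into itself and contracts distances by a factor at least $1.1$. Hence there is $\theta\in I$ with
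$$|\theta-p^*|\le0.05\cdot1.1^{-d},\qquad\Phi^d(\theta)=p^*+0.05.$$
No number is within a factor $1.01$ of both $p^*$ and $p^*+0.05$. By Lemma 3(a), estimation needs $\Omega(1.21^d)$ samples. A $0.01$-tight certificate supplies such an estimate through $V(s_0)$. ∎

## 5 Conclusion

For finite MDPs with a fixed policy, known $p_{\min}$, and sampling access at every state, certificate learning extends to reach-avoid at polynomial sample cost and to LTL at singly exponential cost. For co-deterministic and alternating automata, it can cost exponentially more than estimation. The obstacle is that a learned certificate must withstand adaptive changes to the kernel, and it persists when no transition is rare.

We have not determined the optimal base of the exponential for LTL. Our learner also computes on the deterministic product, so its running time can be doubly exponential.
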